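# A Short Proof, and a Correction, of Generalization Bounds via Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Diaz, Santos Filho, and Calmon stated two bounds on the expected generalization error, one via total variation and one via a generic Wasserstein distance. We prove the inequality behind the first bound with one algebraic identity and one application of Jensen's inequality, and reduce its subgaussian term by more than half. The first bound itself cannot be proved as printed, because it is false: we give a finite counterexample with the 0–1 loss. Our argument yields the bound under the hypothesis that its original proof actually uses. Under the printed hypotheses, it yields the bound with one additional covariance term, which the counterexample shows to be necessary. The second bound is proved as stated, directly from the definition of the Wasserstein distance.**

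## I. Introduction

A randomized learning algorithm defines a joint law for a training dataset and a hypothesis. Averaging the empirical risk under this law gives the expected training loss. Averaging it under the product of the two marginals gives the expected loss on fresh data. Bounding the *generalization error*, the difference between these averages, is therefore a matter of comparing the integrals of one function under two measures.

Russo and Zou [2] and Xu and Raginsky [3] made this comparison through mutual information. Alabdulmohsin [4] made it through total variation, for bounded losses. Wang, Diaz, Santos Filho, and Calmon [1] proposed a total-variation bound for unbounded, non-negative, subgaussian losses [1, Theorem 1], together with a Wasserstein bound for Lipschitz losses [1, Theorem 2]. Related Wasserstein bounds appear in [5]–[7]. The later total-variation bounds in [7]–[9] rely on boundedness.

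Nearly all the work behind the two theorems of [1] lies in [1, Lemma 1]. Its proof splits a random variable into three ranges and bounds two of them by total variation. It handles the third with a tail bound, a tail integral, and Mills' inequality, and then tunes the splitting threshold. This note does three things.

1. It proves a stronger lemma in a few lines, with no truncation and no tail estimates (Lemma 1).
2. It shows that [1, Theorem 1] is false as printed (Example 1) and derives corrected statements from the same lemma (Theorem 1).
3. It proves [1, Theorem 2] without invoking Kantorovich–Rubinstein duality (Theorem 2). This is a small simplification: the argument is the classical easy direction of that duality [10], and no novelty is claimed for it.

The closest precedent for our proof is the *resilience* method of robust statistics, due to Steinhardt, Charikar, and Valiant [11] and developed by Zhu, Jiao, and Steinhardt [12, Section 1.1.1]. It compares two distributions through their common part and shows that deleting a small mass moves a mean only slightly. There both distributions are assumed well behaved. Here only one is, and non-negativity takes care of the other. Our Jensen step is the standard one behind the subgaussian maximal inequality [13, Section 2.5].

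The faulty step in [1] is inherited from [3], where it was identified by Negrea *et al.* [14, Appendix C]; see also Bu, Zou, and Veeravalli [15]. The theorem of [3] survives once its proof is adjusted. In [1] the statement itself fails, which to our knowledge has not been observed before.

## II. Setting and Preliminaries

Let $S=(Z_1,\dots,Z_n)$ consist of i.i.d. samples from a distribution $\mu$ on $\mathcal Z$, and let a kernel $P_{W|S}$ produce a hypothesis $W\in\mathcal W$. For a measurable loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$, write

$$L_\mu(w)\triangleq\int \ell(w,z)\,\mu(dz),\qquad L_s(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,z_i).$$

With $(\bar S,\bar W)\sim P_S\otimes P_W$, the expected generalization error is

$$\mathsf{gen}(\mu,P_{W|S})\triangleq\mathbb E[L_\mu(W)-L_S(W)]=\mathbb E[L_{\bar S}(\bar W)]-\mathbb E[L_S(W)].\tag{1}$$

Whenever $\mathsf{gen}$ appears, the last two expectations are assumed finite, as is implicit in [1].

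For a metric $d$, the Wasserstein distance is

$$\mathbb W(\nu,\nu')\triangleq\inf_\gamma\int d(w,w')\,\gamma(dw,dw'),\tag{2}$$

where $\gamma$ ranges over the couplings of $\nu$ and $\nu'$. The discrete metric corresponds to total variation, $\mathsf{TV}(P,Q)\triangleq\sup_E|P(E)-Q(E)|$. The T-information is $\mathsf T(S;W)\triangleq\mathsf{TV}(P_{S,W},P_S\otimes P_W)$.

Given probability measures $P$ and $Q$, let $p$ and $q$ be their densities with respect to $P+Q$. Then $\delta\triangleq\mathsf{TV}(P,Q)=\int(q-p)_+\,d(P+Q)$. The fraction of $Q$ that is not matched by $P$ is

$$h\triangleq(1-p/q)_+,$$

with $h=0$ where $q=0$. Since $hq=(q-p)_+$,

$$0\le h\le1,\qquad \mathbb E_Q[h]=\delta,\qquad (1-h)q\le p.\tag{3}$$

We take $0<\delta<1$, the range in which the total-variation bounds of [1] are defined, and abbreviate

$$r\triangleq\sqrt{2\log(1/\delta)},\qquad\text{so that}\qquad \frac{1+4\log(1/\delta)}{\sqrt{2\log(1/\delta)}}=2r+\frac1r .$$

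Lastly, for $\tau>0$, an integrable random variable $U$ is $\tau$-subgaussian if $\mathbb E[e^{\lambda(U-\mathbb E[U])}]\le e^{\lambda^2\tau^2/2}$ for every real $\lambda$.

## III. Bounds on the Generalization Error

We treat total variation first, since it requires both the main argument and the correction. The bound for a generic metric comes second.

### A. Discrete Metric

The following lemma allows $f$ to be centered by a function rather than a constant, at no cost in the proof.

**Lemma 1.** *Let $f$ and $c$ be non-negative, real-valued, measurable functions such that, under $Q$, the difference $f-c$ has mean zero and is $\tau$-subgaussian. Then*

$$\mathbb E_Q[(1-h)c]\le\mathbb E_P[f]+\delta\tau r.\tag{4}$$

*In particular, if $f\ge0$ is itself $\tau$-subgaussian under $Q$, then*

$$\mathbb E_Q[f]-\mathbb E_P[f]\le\frac{\delta}{1-\delta}\big(\mathbb E_P[f]+\tau r\big).\tag{5}$$

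*Proof.* Given in Appendix A. □

Inequality (5) is [1, Lemma 1], under the same hypotheses, with $2r+1/r$ improved to $r$.

The assertion of [1, Theorem 1] is that, if $\ell\ge0$ and $\ell(w,Z)$ is $\sigma$-subgaussian under $Z\sim\mu$ for each $w$, then

$$\mathsf{gen}(\mu,P_{W|S})\le\frac{\delta}{1-\delta}\left(\mathbb E[L_S(W)]+\frac{\sigma}{\sqrt n}\Big(2r+\frac1r\Big)\right),\tag{6}$$

where $\delta=\mathsf T(S;W)$. The bound on $\mathbb E[L_\mu(W)]$ stated there is a rearrangement of (6).

The derivation in [1, Appendix B] infers that $L_{\bar S}(\bar W)$ is $\sigma/\sqrt n$-subgaussian because $L_{\bar S}(w)$ is so for each $w$. This overlooks the fluctuations of the conditional mean $L_\mu(\bar W)$. The next example shows that no other argument can establish (6).

**Example 1.** Let $\mu$ be uniform on $\mathcal Z=\{1,\dots,2n\}$. The hypotheses are $\mathcal Z$ itself and its $n$-element subsets, and the loss is $\ell(w,z)=\mathbb I_{z\notin w}$. For each $w$, the variable $\ell(w,Z)$ is either zero or a fair Bernoulli variable. Since $\cosh(\lambda/2)\le e^{\lambda^2/8}$, the printed hypotheses hold with $\sigma=1/2$.

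The algorithm tosses a fair coin. On heads it returns $\mathcal Z$. On tails it returns a uniformly chosen $n$-element set containing all the samples. Thus $L_S(W)=0$ always, while $L_\mu(W)$ is $0$ on heads and $1/2$ on tails. Hence

$$\mathsf{gen}(\mu,P_{W|S})=\tfrac14 .$$

The measures $P_{S,W}$ and $P_S\otimes P_W$ coincide on the set $\{w=\mathcal Z\}$, which has mass $1/2$. The event that some sample lies outside $w$ has probability $0$ under the first measure and $(1-2^{-n})/2$ under the second. Therefore

$$\tfrac14\le\tfrac12(1-2^{-n})\le\delta\le\tfrac12 .$$

It follows that $\delta/(1-\delta)\le1$ and $1\le r\le 5/3$. On this interval $2r+1/r$ is increasing, so it is at most $59/15<4$. The right side of (6) is therefore less than $2/\sqrt n$, and **(6) fails for every $n\ge64$**. Since the right side tends to zero, enlarging the numerical constants would not help.

In this example, the dependence on the data is concentrated on the hypotheses of high risk, which the single number $\delta$ cannot detect. To account for this, form $h$ from $P=P_{S,W}$ and $Q=P_S\otimes P_W$, and set

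$$t(w)\triangleq\int h(s,w)\,P_S(ds).$$

By (3), $0\le t\le 1$ and $\mathbb E[t(W)]=\delta$. On standard Borel spaces, $t(w)=\mathsf{TV}(P_{S|W=w},P_S)$ for $P_W$-almost every $w$, although the proofs do not need this interpretation.

**Theorem 1.** *Let $\ell\ge0$ and $\delta=\mathsf T(S;W)$.*

*(a) If $L_{\bar S}(\bar W)$ is $\sigma/\sqrt n$-subgaussian, then*

$$\mathsf{gen}(\mu,P_{W|S})\le\frac{\delta}{1-\delta}\left(\mathbb E[L_S(W)]+\frac{\sigma r}{\sqrt n}\right).\tag{7}$$

*(b) If $\ell(w,Z)$ is $\sigma$-subgaussian under $Z\sim\mu$ for each $w$, then*

$$\mathbb E\big[(1-t(W))L_\mu(W)\big]\le\mathbb E[L_S(W)]+\frac{\delta\sigma r}{\sqrt n},\tag{8}$$

*and consequently*

$$\mathsf{gen}(\mu,P_{W|S})\le\frac{\delta}{1-\delta}\left(\mathbb E[L_S(W)]+\frac{\sigma r}{\sqrt n}\right)+\frac{\operatorname{Cov}\big(t(W),L_\mu(W)\big)}{1-\delta}.\tag{9}$$

*Proof.* Given in Appendix B. □

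Part (a) gives (6), with a better constant, under the hypothesis that the argument of [1] uses. Part (b) has exactly the printed hypotheses.

The covariance term in (9) cannot be multiplied by any constant smaller than one. In Example 1 we have $t(\mathcal Z)=0$, and every other hypothesis has risk $1/2$, so the covariance is $\delta/2-\delta/4=\delta/4$. As $n\to\infty$, the right side of (9) tends to $1/4$, the true generalization error, and the entire limit comes from the covariance term.

Under the printed hypotheses, Theorem 1 also recovers the form (6) in three situations.

(i) If the covariance is non-positive, for instance if $t(W)$ is constant, then (9) implies (6).

(ii) Suppose $L_\mu(W)$ is $\rho$-subgaussian with $\rho^2\le3\sigma^2/n$. Conditioning on $\bar W$ in the moment generating function shows that $L_{\bar S}(\bar W)$ is subgaussian with constant $\sqrt{\sigma^2/n+\rho^2}\le2\sigma/\sqrt n$. Part (a), applied with $2\sigma$, then implies (6).

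(iii) If $t(W)\le\Delta<1$ almost surely, then (6) holds with $\Delta$ in place of $\delta$ throughout. Indeed, $\delta\le\Delta$, and the left side of (8) is at least $(1-\Delta)\mathbb E[L_\mu(W)]$. On the right side, $\delta r\le\delta(2r+1/r)=e^{-r^2/2}(2r+1/r)$. The last expression increases with $\delta$, because its derivative in $r$ is $e^{-r^2/2}(1-2r^2-r^{-2})<0$.

### B. Generic Metric

The second bound of [1] needs no correction. It is obtained there from Kantorovich–Rubinstein duality, as are its refinements in [7]. Definition (2) is enough, and no optimal coupling has to exist or be selected.

**Theorem 2** ([1, Theorem 2])**.** *If $|L_s(w)-L_s(w')|\le L\,d(w,w')$ for all $s\in\mathcal Z^n$ and all $w,w'\in\mathcal W$, then*

$$\big|\mathsf{gen}(\mu,P_{W|S})\big|\le L\cdot\mathbb E\big[\mathbb W(P_W,P_{W|S})\big].\tag{10}$$

*Proof.* Given in Appendix C. □

As in [1], the empirical risk need not be a sample average here, provided that (1) holds.

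## IV. Conclusions

The total-variation inequality of [1] reduces to two observations. The part of $Q$ shared with $P$ contributes at most $\mathbb E_P[f]$, because $f$ is non-negative. The remaining part has mass $\delta$, and Jensen's inequality controls its mean. Centering at the overall mean gives the original lemma with a better constant. Centering at the population risk gives a valid replacement for the original theorem and identifies the term that was missing from it.

## Appendix A: Proof of Lemma 1

Put $U=f-c$, which is $Q$-integrable with mean zero. Integrating the identity $(1-h)c=(1-h)f-U+hU$ under $Q$, and using $f\ge0$ and $(1-h)q\le p$, gives

$$\mathbb E_Q[(1-h)c]\le\mathbb E_P[f]+\mathbb E_Q[hU].$$

By (3), $h/\delta$ is a probability density with respect to $Q$, bounded by $1/\delta=e^{r^2/2}$. Jensen's inequality for this density, followed by subgaussianity at $\lambda=r/\tau$, gives

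$$\exp\Big(\frac r\tau\,\mathbb E_Q\Big[\frac h\delta\,U\Big]\Big)\le\mathbb E_Q\Big[\frac h\delta\,e^{rU/\tau}\Big]\le e^{r^2/2}\,\mathbb E_Q\big[e^{rU/\tau}\big]\le e^{r^2}.$$

Hence $\mathbb E_Q[hU]\le\delta\tau r$, which proves (4).

For the constant $c=\mathbb E_Q[f]$, inequality (4) reads $(1-\delta)\mathbb E_Q[f]\le\mathbb E_P[f]+\delta\tau r$. This rearranges to (5), which is trivial if $\mathbb E_P[f]=\infty$. □

## Appendix B: Proof of Theorem 1

Take $P=P_{S,W}$, $Q=P_S\otimes P_W$, $f(s,w)=L_s(w)$, and $\tau=\sigma/\sqrt n$. By (1), part (a) is (5).

For part (b), take $c(s,w)=L_\mu(w)$. For each $w$, independence of the samples gives

$$\mathbb E\big[e^{\lambda(L_S(w)-L_\mu(w))}\big]=\prod_{i=1}^n\mathbb E\big[e^{(\lambda/n)(\ell(w,Z_i)-L_\mu(w))}\big]\le e^{\lambda^2\tau^2/2}.$$

Integrating over $w\sim P_W$ yields $\mathbb E_Q[e^{\lambda(f-c)}]\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. In particular, $f-c$ is $Q$-integrable, and its mean is zero by Fubini's theorem. Thus (4) applies, and integrating first over $s$ on its left side gives (8). Inequality (9) follows on substituting

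$$\mathbb E\big[(1-t(W))L_\mu(W)\big]=(1-\delta)\,\mathbb E[L_\mu(W)]-\operatorname{Cov}\big(t(W),L_\mu(W)\big)$$

into (8) and rearranging. □

## Appendix C: Proof of Theorem 2

Let $D(s)=\int L_s\,dP_W-\int L_s\,dP_{W|S=s}$. Both integrals are finite for $P_S$-almost every $s$, and $\mathsf{gen}(\mu,P_{W|S})=\mathbb E[D(S)]$ by (1). For each such $s$ and every coupling $\gamma$ of $P_W$ and $P_{W|S=s}$,

$$|D(s)|=\left|\int\big(L_s(w)-L_s(w')\big)\,\gamma(dw,dw')\right|\le L\int d(w,w')\,\gamma(dw,dw').$$

Taking the infimum over $\gamma$ gives $|D(s)|\le L\,\mathbb W(P_W,P_{W|S=s})$. Averaging over $s$ proves (10). □
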